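# The Price of Slow Mixing in Offline Reinforcement Learning with Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for offline reinforcement learning (RL) from dependent trajectories usually count one observation per mixing time. We ask how much of this loss is real in the confounded MDPs of Fu et al. (2022), where an instrumental variable is available and value functions and density ratios are modelled. We determine the minimax rate up to logarithmic factors. Let $H$ be the effective horizon, $\tau$ the mixing time, $C_*$ the coverage constant and $\mathfrak C$ the log-size of the function classes. For a fixed instrument strength, the number of transitions needed for an $\varepsilon$-optimal policy is of order
$$C_*\mathfrak C\left(\frac{H}{\varepsilon^2}+\frac{\tau+H\sqrt\tau}{\varepsilon}\right).$$
Thus mixing is absent from the leading term, and the horizon multiplies only the square root of the mixing time. The rate is attained by a pessimistic method that tests Bellman residuals over blocks of time and does not know $\tau$. The time order is essential: every model-free method that ignores it needs order $\tau/\varepsilon^2$ transitions.

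## 1 Introduction

Offline data in medicine often consist of $N$ patients, each followed for $T$ visits, and a patient's condition may change little between visits. Fu et al. (2022) study policy learning from such data under unmeasured confounding. They use an instrumental variable (IV) to build three pessimistic methods, based on value functions (VF), marginalized importance sampling (MIS), and a doubly robust (DR) combination. All three have suboptimality of order $\sqrt{\tau/(NT)}$, where $\tau$ is the mixing time of the data. One would get the same rate by keeping every $\tau$-th transition. *Are the other transitions really worthless?*

Two difficulties arise. (i) Only the Bellman residual of the true value function is a martingale difference. The residual of a wrong candidate has a drift, which can vary slowly and average to zero by accident. Such a candidate may pass every moment condition. (ii) The drift can be as large as $H=1/(1-\gamma)$ at each step. A single stretch of $\tau$ steps therefore seems able to move an estimate by $H\tau/(NT)$.

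We address (i) with a second test. Besides the total of the weighted residuals, we examine their sums over blocks of time. A drift that is persistent enough to matter makes these sums too large, and the candidate is rejected.

For (ii), we show that the apparent range $H\tau$ is essentially never reached. An IV forces the behavior policy to try every action. Together with the flow equation for the density ratio, this confines the drift over $\tau$ steps to order $\tau+H\sqrt\tau$. The square root is sharp, because a policy can walk in $\sqrt\tau$ steps across an interval that a randomly walking behavior policy crosses in $\tau$ steps.

| Method | Transitions for suboptimality $\varepsilon$ |
|---|---|
| VF, MIS and DR methods of Fu et al. (2022) | $O(C_*^2\mathfrak C H^2\tau/\varepsilon^2)$ |
| Any model-free method that ignores time order (Theorem 5.9) | $\Omega(\tau/\varepsilon^2)$ |
| Block-tested pessimism (Theorem 5.7) | $O\big(C_*\mathfrak C\,(H/\varepsilon^2+(\tau+H\sqrt\tau)/\varepsilon)\big)$ |
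| Any method (Theorem 5.8) | $\Omega\big(C_*\mathfrak C\,(H/\varepsilon^2+(\tau+H\sqrt\tau)/\varepsilon)\big)$ |

*Table 1. Sample sizes under the DR realizability condition of Fu et al. (2022), with policy values normalized to $[-1,1]$. Logarithms and instrument constants are omitted.*

**Contribution.** First, we give one method whose leading error term is free of the mixing time under each of the three realizability conditions of Fu et al. (2022). This holds with estimated IV weights and needs no ergodicity. Second, we match its rate by a lower bound in the mixing time, horizon, coverage, class size and instrument strength simultaneously. For example, when $\tau=H$, constant accuracy takes $\tilde\Theta(H^{3/2})$ transitions, against $O(H^3)$ from the earlier bound. Third, we prove that no model-free method can remove the mixing time from the leading term after the transitions have been shuffled.

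**Related Work.** The pairing of a value class with a weight class comes from Uehara et al. (2020) and Jiang and Huang (2020). Recent work under joint realizability, such as van der Laan and Kallus (2025), states its bounds for independent transitions. Martingale confidence sets that are valid for dependent data appear in Feng et al. (2021) and Zanette and Wainwright (2022). Our concern is how small such sets can be made.

Leading terms free of mixing are known for well-specified regression (Nagaraj et al., 2020; Ziemann and Tu, 2022) and for kernel temporal-difference learning (Duan and Wainwright, 2022). They also hold asymptotically for efficient off-policy evaluation when the nuisance functions are estimated consistently (Kallus and Uehara, 2022; Xu et al., 2023). The closest finite-sample result for pessimistic learning is that of Yan et al. (2022). It is tabular and unconfounded, and its lower-order terms contain the product of mixing time and horizon. We are not aware of an earlier upper or lower bound containing $H\sqrt\tau$.

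Several of our tools are borrowed. The block statistic is a relative of the variance-ratio test of Lo and MacKinlay (1988), calibrated by mixing supermartingales (Howard et al., 2020). The $\sqrt H$ in the leading term adapts the total-variance argument of Azar et al. (2013). The bound on block sums is a forward–backward argument in the spirit of Lyons and Zheng (1988). The notion of a model-free learner follows Sun et al. (2019).

**Roadmap.** Sections 2 and 3 give the model and the identities that we use. Section 4 defines the method, and Section 5 states the upper and lower bounds. The remaining proofs are in the appendices.

## 2 Confounded Markov Decision Processes

**Confounded MDPs.** The state space is standard Borel. Actions and instruments range over the same $K$ vectors, with $z^\top a=1$ if $z=a$ and $z^\top a=-1/(K-1)$ otherwise. Given the past and $S_t=s$, one step proceeds as follows.

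1. A hidden confounder $U_t$ and an instrument $Z_t\sim\Theta^*(s,\cdot)$ are drawn independently, from laws that depend only on $s$.
2. The action is drawn as $A_t\sim b(\cdot\mid s,U_t,Z_t)$.
3. The pair $(R_t,S_{t+1})$ is drawn from a kernel that depends only on $(s,U_t,A_t)$, with $|R_t|\le1$.

This is the memoryless model of Fu et al. (2022), except that $R_t$ may not depend on $U_{t+1}$. That restriction is automatic when the reward is recorded in the next state, as they suggest.

The data are $N$ independent trajectories of length $T$. The states form a Markov chain with kernel $P^b$ and marginals $p_t$. We put $\mu=T^{-1}\sum_{t<T}p_t$.

**Value Function and Performance Metric.** Write $\mathbb E_\pi$ for expectation when actions are drawn from $\pi(\cdot\mid S_t)$, and $P^\pi$ for the resulting state kernel. For a known initial law $\nu$, define
$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tR_t\,\Big|\,S_0=s\Big],\qquad J(\pi)=(1-\gamma)\nu(V^\pi).$$
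The discounted occupancy $d^\pi$ solves the flow equation
$$d^\pi=(1-\gamma)\nu+\gamma d^\pi P^\pi.\tag{1}$$
Its density with respect to $\mu$, when it exists, is $w^\pi$. If $\pi^*$ maximizes $J$ over a class $\Pi$, then $\mathsf{SubOpt}(\pi)=J(\pi^*)-J(\pi)$.

**Notation.** We write $n=NT$ and $\mu(h)=\int h\,d\mu$. The letter $c$ denotes positive absolute constants. We list the transitions, one trajectory after another, as $(S_k,Z_k,A_k,R_k,S'_k)_{k\le n}$. The field $\mathcal F_k$ is generated by $S_k$ and the first $k-1$ transitions. A function $h$ of the state is identified with the vector $(h(S_k))_{k\le n}$. For a vector $x$ and an index set $I$, let $x_I=\sum_{k\in I}x_k$.

## 3 Assumptions and Identification Results

The following assumption is in force throughout.

**Assumption 3.1.**

(a) The compliance $\Delta^*(s,a)=\sum_z z^\top a\; b(a\mid s,u,z)$ does not depend on $u$.

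(b) We have $|\Delta^*|\ge1/C_\Delta$ and $\Theta^*\ge1/C_\Theta$.

(c) The classes $\Pi,\mathcal V,\mathcal W$ are finite. Their members satisfy $\|v\|_\infty\le H$ and $\|w\|_\infty\le C_*$, where $C_*\ge1$.

These are the conditions of Fu et al. (2022), with cardinalities in place of covering numbers. Define
$$\rho_k^\pi=\frac{Z_k^\top A_k\,\pi(A_k\mid S_k)}{\Delta^*(S_k,A_k)\Theta^*(S_k,Z_k)},\qquad B=C_\Delta C_\Theta,\qquad\Lambda=2C_\Delta^2C_\Theta .$$

**Lemma 3.2.** For a bounded function $F$, let $F_k=F(S_k,R_k,S_k')$. Then
$$\mathbb E[\rho_k^\pi F_k\mid\mathcal F_k]=\mathbb E_\pi[F\mid S_k],\qquad \mathbb E[(\rho_k^\pi F_k)^2\mid\mathcal F_k]\le\Lambda\,\mathbb E_\pi[F^2\mid S_k],\qquad P^\pi\le BP^b .$$

The first identity is due to Fu et al. (2022). The proof is in §A.1.

Let $e_v^\pi(s)=\mathbb E_\pi[R+\gamma v(S')-v(s)\mid S=s]$ be the Bellman residual of $v$. It equals $f-\gamma P^\pi f$ for $f=V^\pi-v$. By (1), every bounded $f$ satisfies
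$$\mu\big(w^\pi(f-\gamma P^\pi f)\big)=(1-\gamma)\nu(f),\quad\text{so}\quad \mu(w^\pi e_v^\pi)=J(\pi)-(1-\gamma)\nu(v).\tag{2}$$

## 4 Instrumental-Variable-Assisted RL with Block Tests

Let $\hat\rho_k^\pi$ be the weight computed from estimates $\hat\Delta$ and $\hat\Theta$, which may use the same data. For a candidate $v$, the test functions are $\mathcal G_v=\{w,\ wv/H:w\in\mathcal W\}$. Given $\pi$, $v$ and $g\in\mathcal G_v$, set
$$\hat X_k=g(S_k)\,\hat\rho_k^\pi\,\big(R_k+\gamma v(S_k')-v(S_k)\big).$$

For $L\le T$, cut each trajectory into consecutive blocks of length $L$, the last possibly shorter. Let $\mathcal I_L$ be the set of all these blocks, and define
$$\Phi_L(x)=\Big|\sum_kx_k\Big|+\sum_{I\in\mathcal I_L}\log\cosh x_I .$$
The first term is the usual moment condition. The second is large when the residuals keep one sign for long stretches.

Given a level $\iota$, let $\mathsf{conf}(\pi)$ be the set of $v\in\mathcal V$ such that
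$$\Phi_L(\lambda\hat X)\le6\big(\lambda^2\|\hat X\|_2^2+\iota\big)\tag{3}$$
for all $g\in\mathcal G_v$, all $L\le T$, and all $\lambda$ such that $1/\lambda$ is an integer in $[4BC_*H,\,n]$. The learned policy is
$$\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi:\ \mathsf{conf}(\pi)\ne\emptyset}\underline J(\pi),\qquad \underline J(\pi)=\min_{v\in\mathsf{conf}(\pi)}(1-\gamma)\nu(v).$$
If every set is empty, the output is arbitrary. The mixing time does not appear in this definition.

## 5 Theoretical Results

Fix $\delta\in(0,1)$ and put $\eta=\delta/(8n^2)$. Let $\beta(j)$ be the largest, over $t$, of the $\beta$-mixing coefficients between $(S_0,\dots,S_t)$ and $(S_{t+j},\dots,S_{T-1})$. In particular $\beta(T)=0$.

**Assumption 5.1.** For an integer $1\le\tau\le T$:

(a) $\beta(\tau)\le\eta$;

(b) $\|p_t-p_T\|_{\rm TV}\le\eta$ for $\lfloor T/2\rfloor\le t<T$.

Fu et al. (2022) assume geometric ergodicity at a rate $\kappa$ and show that it gives $\beta(j)\le ce^{-\kappa j}$. In their setting, both parts hold with $\tau=O(\kappa^{-1}\log(n/\delta))$ once $T\ge2\tau$, even from a nonstationary start. Both parts also hold with $\tau=T$ for every stationary chain, ergodic or not. Part (a) alone always holds with $\tau=T$.

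**Assumption 5.2.** Let
$$u_k=\frac{\Delta^*(S_k,A_k)\Theta^*(S_k,Z_k)}{\hat\Delta(S_k,A_k)\hat\Theta(S_k,Z_k)}-1 .$$
For a known $\xi\ge0$, we have $\|u\|_2^2\le\xi$ with probability at least $1-\delta/4$.

Known weights give $\xi=0$. Maximum likelihood gives a value of $\xi$ that does not involve mixing.

**Lemma 5.3.** Let $\mathcal P$ be a finite class of conditional laws of $(Z,A)$ given $S$ that contains the true law. Suppose that the functions $\Delta$ and $\Theta$ induced by each member obey Assumption 3.1(b). Then maximum likelihood satisfies Assumption 5.2 with $\xi=32B^2\log(4|\mathcal P|/\delta)$.

The proof is in §A.2. We run the method with
$$\iota=\log\big(80n^2|\Pi||\mathcal V||\mathcal W|/\delta\big)+\xi .$$

### 5.1 Theoretical Results for Block-Tested Pessimism

**Assumption 5.4.** We have $V^{\pi^*}\in\mathcal V$ and $w^{\pi^*}\in\mathcal W$. For every other $\pi\in\Pi$, either $V^\pi\in\mathcal V$ or $w^\pi\in\mathcal W$.

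The VF condition of Fu et al. (2022) takes the first alternative for all policies, and their MIS condition takes the second. Their DR condition requires one of these two. Here the alternative may change from policy to policy.

Define
$$M=\begin{cases}240\,C_*\big(\tau+H\sqrt{B\tau\log(4n)}\big)&\text{under Assumption 5.1(a) and (b)},\\ 24\,C_*H\tau&\text{under Assumption 5.1(a) alone},\end{cases}$$
and $\psi(y)=\min\{y^2,1/36\}$. The next lemma says that $M$ is the effective range of the drift over one block.

**Lemma 5.5.** Let $\mathcal H$ be a finite family of functions $h=w^\pi(f-\gamma P^\pi f)$ with $w^\pi\le C_*$ and $\|f\|_\infty\le2H$. Fix $0<\lambda\le1/M$. With probability at least $1-11|\mathcal H|e^{-\iota}-2n\eta$, every $h\in\mathcal H$ satisfies
$$\lambda\Big|\sum_kh(S_k)-n\mu(h)\Big|\le\sum_{I\in\mathcal I_\tau}\psi(\lambda h_I)+3\iota .\tag{4}$$

The proof is in §B.1. The right side of (4) is what the block test controls, and this leads to the following lemma.

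**Lemma 5.6.** Under Assumptions 5.1(a) and 5.2, with probability at least $1-\delta$, the following hold for all $\pi\in\Pi$.

(i) If $V^\pi\in\mathcal V$, then $V^\pi\in\mathsf{conf}(\pi)$.

(ii) If $w^\pi\in\mathcal W$, then every $v\in\mathsf{conf}(\pi)$ satisfies
$$|J(\pi)-(1-\gamma)\nu(v)|\le\varepsilon_n:=c\sqrt{\frac{\Lambda C_*H\iota}{n}}+c\,\frac{M\iota}{n}.$$

The proof is in §B.2.

**Theorem 5.7.** Under Assumptions 5.1, 5.2 and 5.4, with probability at least $1-\delta$,
$$\mathsf{SubOpt}(\hat\pi)\le c\sqrt{\frac{\Lambda C_*H\iota}{NT}}+c\,\frac{C_*\iota}{NT}\Big(\tau+H\sqrt{B\tau\log(4NT)}\Big).$$
Without Assumption 5.1(b), the bound holds with the last factor replaced by $H\tau$.

*Proof.* On the event of Lemma 5.6, the set $\mathsf{conf}(\pi^*)$ is nonempty and $\underline J(\pi^*)\ge J(\pi^*)-\varepsilon_n$. If $V^{\hat\pi}\in\mathcal V$, part (i) gives $\underline J(\hat\pi)\le J(\hat\pi)$. Otherwise $w^{\hat\pi}\in\mathcal W$, and part (ii) gives $\underline J(\hat\pi)\le J(\hat\pi)+\varepsilon_n$. Since $\underline J(\hat\pi)\ge\underline J(\pi^*)$, the suboptimality is at most $2\varepsilon_n$. ∎

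Taking $\tau=T$ gives the rate $\tilde O((NT)^{-1/2}+N^{-1})$ with no mixing or stationarity assumption. Long follow-up therefore helps even if patients never forget their initial condition.

### 5.2 Minimax Lower Bound

Let $\gamma\ge1/2$, $C_*\ge4$, $C_\Theta\ge4$, $C_\Delta\ge1$ and $2\le\tau\le T$, and let $d$ be a positive integer. Let $\mathfrak M$ be the set of problems that satisfy Assumption 3.1 and the following conditions.

- We have $K=3$, and $\Delta^*$ and $\Theta^*$ are known.
- Each class has at most $2^d$ members. Both $V^\pi\in\mathcal V$ and $w^\pi\in\mathcal W$ hold for every $\pi\in\Pi$.
- The data are stationary, and $\sup_s\|(P^b)^t(s,\cdot)-\mu\|_{\rm TV}\le2e^{-t/\tau}$ for all $t$.

**Theorem 5.8.** Every learner with output in $\Pi$ satisfies
$$\sup_{\mathfrak M}\mathbb E\,\mathsf{SubOpt}(\hat\pi)\ge c\min\Big\{1,\ \sqrt{\frac{\Lambda C_*Hd}{NT}}+\frac{C_*d}{NT}\big(\tau+H\sqrt{B\tau}\big)\Big\}.$$

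The proof is in §C.1. On $\mathfrak M$, Assumption 5.1 holds with $\min\{T,\lceil\tau\log(2/\eta)\rceil\}$ in place of $\tau$. Theorem 5.7 with $\delta=1/n$ therefore matches this bound up to powers of $\log n$.

### 5.3 Lower Bound for Methods that Ignore Time Order

Let $\phi(s)$ list the values at $s$ of $\Delta^*$, $\Theta^*$ and all members of $\Pi$, $\mathcal V$ and $\mathcal W$. We call a learner *order-blind* if it uses the data only through the multiset of tuples $(\phi(S_k),Z_k,A_k,R_k,\phi(S_k'))$. With known IV weights, all three methods of Fu et al. (2022) are order-blind for any tuning. So is any method built from empirical averages of functions of these tuples. Our method uses the same tuples, but keeps their order.

**Theorem 5.9.** For every $\gamma$ and every $1\le\tau\le T$, there is a family of stationary problems with the following properties.

- We have $C_*=C_\Delta=1$, $C_\Theta=2$, $|\Pi|=|\mathcal W|=2$ and $|\mathcal V|\le2n+3$. The mixing bound of §5.2 holds.
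- The MIS condition holds: $V^{\pi^*}\in\mathcal V$, and $w^\pi\in\mathcal W$ for all $\pi\in\Pi$.
- Every order-blind learner has expected suboptimality at least $c\sqrt{\tau/(NT)}$ on some member.

The proof is in §C.2. For fixed $\gamma$ and $\tau=\sqrt n$, order-blind learners thus have error $\Omega(n^{-1/4})$, whereas Theorem 5.7 gives $\tilde O(n^{-1/2})$ on the same problems.

## 6 Conclusion

Slow mixing does not reduce the effective sample size to $NT/\tau$. It adds a cost proportional to $\tau+H\sqrt{B\tau}$, and this cost cannot be avoided. Our results are statistical, since the method enumerates the function classes. For trajectories that are both nonstationary and shorter than the mixing time, Assumption 5.1(b) can fail. The leading term is still free of mixing in that case, but we do not know whether the factor $H\tau$ in the second term is needed.

## A Proofs for the Instrumental-Variable Weights

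### A.1 Proof of Lemma 3.2

Given $\mathcal F_k$ and $S_k=s$, the mean of $\rho_k^\pi F_k$ is
$$\sum_a\frac{\pi(a\mid s)}{\Delta^*(s,a)}\,\mathbb E_U\Big[\sum_zz^\top a\;b(a\mid s,U,z)\;\mathbb E[F\mid s,U,a]\Big].$$
By Assumption 3.1(a), this equals $\mathbb E_\pi[F\mid s]$. Since $b\le1$, the second moment is at most
$$\sum_a\frac{\pi(a\mid s)^2}{\Delta^*(s,a)^2}\sum_z\frac{(z^\top a)^2}{\Theta^*(s,z)}\;\mathbb E_U\mathbb E[F^2\mid s,U,a].$$
The second claim follows from $\sum_z(z^\top a)^2\le2$. For the third, apply the first to a nonnegative function of $S'$ and use $|\rho_k^\pi|\le B$. ∎

### A.2 Proof of Lemma 5.3

We use the standard likelihood argument (Zhang, 2006). For $p\in\mathcal P$, let $D_k(p)=\|p(\cdot\mid S_k)-p^*(\cdot\mid S_k)\|_1$. The Hellinger affinity of these two laws is at most $1-D_k(p)^2/8$. Hence
$$\mathbb E\prod_k\sqrt{\frac{p}{p^*}(Z_k,A_k\mid S_k)}\;e^{D_k(p)^2/8}\le1 .$$
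The maximizer $\hat p$ has likelihood ratio at least one. By Markov's inequality and a union bound, $\sum_kD_k(\hat p)^2\le8\log(4|\mathcal P|/\delta)$ with probability at least $1-\delta/4$.

Fix $k$, suppress the state, and write $D=D_k(\hat p)$. Clearly $|\hat\Theta-\Theta^*|\le D$. We also have
$$|\hat p(a\mid z)-p^*(a\mid z)|\le C_\Theta\sum_{a'}|\hat p-p^*|(z,a').$$
Since $\hat\Delta(a)=\sum_zz^\top a\,\hat p(a\mid z)$, this gives $|\hat\Delta-\Delta^*|\le C_\Theta D$. Therefore
$$|u_k|\le\frac{|\Delta^*|\,|\Theta^*-\hat\Theta|}{|\hat\Delta|\hat\Theta}+\frac{|\Delta^*-\hat\Delta|}{|\hat\Delta|}\le2BD .$$
Squaring and summing over $k$ proves the lemma. ∎

## B Proofs of Results in §5.1

We repeatedly use $e^{y-y^2}\le1+y$ for $|y|\le1/2$.

### B.1 Proof of Lemma 5.5

Write $w=w^\pi$, choosing a version with $0\le w\le C_*$ everywhere. Let $\ell_n=\log(4n)$.

Since $\|h\|_\infty\le4C_*H$, we have $|\lambda h_I|\le1/6$ surely if $M=24C_*H\tau$, and also if $\tau<B\ell_n$. In these two cases, let $G$ be the whole state space. Then (6) below is trivial, and only Step 4 is needed. In Steps 1–3 we therefore suppose that Assumption 5.1(b) holds and that $\tau\ge B\ell_n$.

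**Step 1: $\mu$ is almost invariant.** Let $G$ be a Hahn set with $p_T\le4\mu$ on $G$ and $p_T\ge4\mu$ on $G^c$. Assumption 5.1(b) gives
$$\mu(G^c)\ge\tfrac12\big(p_T(G^c)-\eta\big)\ge2\mu(G^c)-\eta/2,$$
so $\mu(G^c)\le\eta$. Since $\mu P^b\le\mu+p_T/T$, we also have $\mu P^b\le(1+4/T)\mu$ on $G$.

**Step 2: a forward–backward bound.** For a function $0\le q\le1$ and a block $I\in\mathcal I_\tau$, let
$$\Xi(q)=\sum_{k\in I}w(S_k)\,(\gamma P^\pi q-q)(S_k).$$
Let $G_I$ be the event that all states of the block lie in $G$. We claim that for $0<\theta\le1/(C_*B)$,
$$\mathbb E\big[e^{\theta\Xi(q)/2};G_I\big]\le T\exp\big(3+\tau\theta^2C_*^2B\big).\tag{5}$$

The first state of the block has law at most $T\mu$. It thus suffices to prove (5), without the factor $T$, for a chain $s_0,\dots,s_{m-1}$ with kernel $P^b$, $s_0\sim\mu$ and $m\le\tau$. By Lemma 3.2, $P^\pi(s,ds')=r(s,s')P^b(s,ds')$ with $0\le r\le B$. Put
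$$Y(s,s')=\gamma w(s)\,r(s,s')\,q(s')\in[0,C_*B].$$
Then $\Xi(q)\le C_*+\Xi_1+\Xi_2$, where
$$\Xi_1=\sum_{j<m-1}\big[\gamma(wP^\pi q)(s_j)-Y(s_j,s_{j+1})\big],\qquad \Xi_2=\sum_{j<m-1}\big[Y(s_j,s_{j+1})-(wq)(s_{j+1})\big].$$

The sum $\Xi_1$ is a martingale. As $Y\ge0$ and $\mathbb E[Y^2\mid s]\le C_*^2B$, we get $\mathbb Ee^{\theta\Xi_1}\le\exp(\tau\theta^2C_*^2B/2)$.

For $\Xi_2$, we integrate out the earlier state instead. By (1),
$$\int\mu(ds)P^b(s,ds')\,Y(s,s')=\gamma q(s')\,(d^\pi P^\pi)(ds')\le(wq)(s')\,\mu(ds').$$
Also $e^{\theta Y}\le1+\theta(1+\theta C_*B)Y$. Together with Step 1, this gives the following inequality of measures in $s'\in G$:
$$\begin{aligned}\int\mu(ds)P^b(s,ds')\,e^{\theta Y-\theta(wq)(s')}&\le e^{-\theta wq}\big[1+4/T+\theta(1+\theta C_*B)wq\big]\mu(ds')\\&\le(1+4/T)\,e^{\theta^2C_*^2B}\mu(ds').\end{aligned}$$
Iterating at most $\tau\le T$ times yields $\mathbb E[e^{\theta\Xi_2};G_I]\le\exp(4+\tau\theta^2C_*^2B)$. The Cauchy–Schwarz inequality and $\theta C_*\le1$ now give (5).

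**Step 3: tails of block sums.** Let $q_\pm=(2H\mp f)/(4H)\in[0,1]$. Then $\pm h=2w+4Hw(\gamma P^\pi q_\pm-q_\pm)$, so
$$|h_I|\le2C_*\tau+4H\max_\pm\Xi(q_\pm).$$
Take $\theta=C_*^{-1}\sqrt{\ell_n/(B\tau)}$, which is at most $1/(C_*B)$. The condition $\lambda\le1/M$ gives $2\lambda C_*\tau\le1/120$ and $4\lambda H\le\theta/(60\ell_n)$.

Put $y_I=\lambda h_I\mathbf 1_{G_I}$. On the event $|y_I|>1/6$,
$$|y_I|\le\tfrac16+30\ell_n\big(|y_I|-\tfrac16\big)\le\tfrac16-4.75\,\ell_n+\max_\pm\theta\,\Xi(q_\pm)/2 .$$
Since $\tau\theta^2C_*^2B=\ell_n$, inequality (5) implies
$$\mathbb E\big[2e^{|y_I|};\,|y_I|>1/6\big]\le4e^{19/6}\,T\,(4n)^{-3.75}\le1/n .\tag{6}$$

**Step 4: decoupling.** We use Berbee's lemma (Berbee, 1979). It couples any finite sequence of standard Borel random elements to an independent sequence with the same marginals. The $j$-th terms differ with probability at most the $\beta$-coefficient between the $j$-th element and its predecessors.

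Apply this separately to the blocks in odd positions and in even positions within their trajectories. Outside an event of probability $2n\eta$ that does not depend on $h$, all blocks equal their copies and all $S_k$ lie in $G$.

Every real $y$ satisfies $e^{y-\psi(y)}\le1+y+2e^{|y|}\mathbf 1\{|y|>1/6\}$. Let $\tilde y_I$ be computed from the independent copies. By (6), for either parity and either sign,
$$\mathbb E\exp\Big(\sum_I\big[\pm(\tilde y_I-\mathbb Ey_I)-\psi(\tilde y_I)\big]\Big)\le e .$$
All four exponents are therefore at most $\iota$, except with probability $4e^{1-\iota}\le11e^{-\iota}$.

Finally, $|\lambda h_I|\le\tau$ gives $\sum_I|\mathbb Ey_I-\lambda\mathbb Eh_I|\le\tau n\eta\le1\le\iota$. Adding the two parities and taking a union bound over $\mathcal H$ proves (4). ∎

### B.2 Proof of Lemma 5.6

The function $\Phi_L$ is even, convex, and $2$-Lipschitz for $\|\cdot\|_1$. Since $\cosh2y\le\cosh^4y$, it satisfies
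$$\Phi_L(x+x')\le2\Phi_L(x)+2\Phi_L(x').\tag{7}$$
We also use the elementary bounds
$$\psi(y)\le3\log\cosh y,\quad\psi(y)\le|y|/6,\quad\psi(2y)\le4\psi(y),\quad\psi(y_1+y_2+y_3)\le3\sum_i\psi(y_i).\tag{8}$$

**Step 1: the noise.** Fix $(\pi,v,g,L,\lambda)$ as in (3), and let $X$ be $\hat X$ computed with the true weights. Then $|\lambda X_k|\le1/2$. By Lemma 3.2, $\mathbb E[X_k\mid\mathcal F_k]=h(S_k)$ with $h=ge_v^\pi$. For fixed signs $\sigma_k$, successive conditioning gives
$$\mathbb E\exp\Big(\lambda\sum_k\sigma_k\big(X_k-h(S_k)\big)-\lambda^2\|X\|_2^2\Big)\le1 .$$
Use this with the two constant sign vectors. Use it also averaged over signs that are constant on blocks and independent and uniform across blocks, which produces $\prod_I\cosh(\lambda(X-h)_I)$. Except with probability $3e^{-\iota}$, we obtain
$$\Phi_L\big(\lambda(X-h)\big)\le2\big(\lambda^2\|X\|_2^2+\iota\big).\tag{9}$$
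We work on the event that (9) holds for all choices and that $\|u\|_2^2\le\iota$.

Since $\hat X_k-X_k=u_kX_k$, we have $\lambda\|\hat X-X\|_2\le\sqrt\iota/2$ and $\lambda\|\hat X-X\|_1\le\lambda\|X\|_2\sqrt\iota$. Hence each of $\lambda^2\|X\|_2^2$ and $\lambda^2\|\hat X\|_2^2$ is at most twice the other plus $\iota/2$, and
$$|\Phi_L(\lambda\hat X)-\Phi_L(\lambda X)|\le\lambda^2\|X\|_2^2+\iota .$$

If $v=V^\pi$, then $h=0$, and so $\Phi_L(\lambda\hat X)\le3(\lambda^2\|X\|_2^2+\iota)\le6(\lambda^2\|\hat X\|_2^2+\iota)$. This proves (i).

Conversely, if $v\in\mathsf{conf}(\pi)$, the same comparisons give $\Phi_L(\lambda X)\le13(\lambda^2\|X\|_2^2+\iota)$. By (7) and (9),
$$\Phi_L(\lambda h)\le30\big(\lambda^2\|X\|_2^2+\iota\big).\tag{10}$$

**Step 2: the drift.** Take $L=\tau$ and
$$1/\lambda=\Big\lceil\max\Big\{10^4\Lambda C_*H,\ \sqrt{n\Lambda C_*H/\iota},\ M\Big\}\Big\rceil .$$
If $1/\lambda>n$ or $\Lambda C_*H\iota>n$, then $\varepsilon_n\ge2$ for a suitable $c$, and (ii) is trivial. Otherwise $\lambda$ is among the values used in (3).

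For each pair $(\pi,v)$ with $w=w^\pi\in\mathcal W$, define
$$h_1=we_v^\pi,\qquad h_2=wve_v^\pi/H,\qquad h_3=w\big(v^2-\gamma P^\pi(v^2)\big)/H,$$
and $\varsigma(s)=\mathbb E_\pi[(R+\gamma v(S')-v(s))^2\mid S=s]$. Let $X$ now correspond to $g=w$, and put
$$\Gamma=\lambda^2\|X\|_2^2+\iota,\qquad\Sigma=\frac\lambda H\sum_k(w\varsigma)(S_k),\qquad\Omega=\lambda\sum_kw(S_k).$$

We impose two further events for all such pairs. The first is (4) for $h_1$, $h_3$ and $w$. These have the form required by Lemma 5.5, with $f=V^\pi-v$, $f=v^2/H$ and $f\equiv H$. The second is
$$\Gamma\le2\lambda\Lambda C_*H\,\Sigma+2\iota .\tag{11}$$
By Lemma 3.2, $\mathbb E[X_k^2\mid\mathcal F_k]\le\Lambda C_*(w\varsigma)(S_k)$. Since $e^y\le1+2y$ on $[0,1]$, inequality (11) fails with probability at most $e^{-\iota}$ for each pair. The total failure probability is at most
$$40n^2|\Pi||\mathcal V||\mathcal W|e^{-\iota}+2n\eta+\delta/4\le\delta .$$

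Now let $v\in\mathsf{conf}(\pi)$. Since $|v|/H\le1$, inequality (10) gives $\Phi_\tau(\lambda h_1)\le30\Gamma$ and $\Phi_\tau(\lambda h_2)\le30\Gamma$. By (4) and (8),
$$\lambda n|\mu(h_1)|\le3\Phi_\tau(\lambda h_1)+3\iota\le93\Gamma .\tag{12}$$

**Step 3: the variance.** Expand $(R+\gamma v(S'))^2$ once directly and once around $v(s)$. This gives
$$\varsigma=-\big(v^2-\gamma P^\pi(v^2)\big)-2ve_v^\pi+\chi,$$
where $\chi(s)=\mathbb E_\pi[R^2+2\gamma Rv(S')-\gamma(1-\gamma)v(S')^2\mid S=s]$ and $|\chi|\le4H$. Thus
$$h_3=-w\varsigma/H-2h_2+w\chi/H .$$
By (2), $\mu(h_3)\ge0$. Applying (4) to $h_3$ and then (8) to this decomposition, we obtain
$$\begin{aligned}\Sigma&\le\sum_I\psi(\lambda h_{3,I})+3\iota+2\Phi_\tau(\lambda h_2)+4\Omega\\&\le\Sigma/2+38\,\Phi_\tau(\lambda h_2)+6\Omega+3\iota .\end{aligned}$$
Applying (4) to $w$ gives $\Omega\le\lambda n+\Omega/6+3\iota$. Since $\iota\le\Gamma$, it follows that $\Sigma\le2400(\Gamma+\lambda n)$.

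Insert this into (11) and use $\lambda\Lambda C_*H\le10^{-4}$. We find $\Gamma\le c(\lambda^2\Lambda C_*Hn+\iota)$. By (2) and (12),
$$|J(\pi)-(1-\gamma)\nu(v)|\le c\Big(\lambda\Lambda C_*H+\frac{\iota}{\lambda n}\Big)\le\varepsilon_n .\qquad∎$$

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5.8

We build three families. In each, problems are indexed by $\omega\in\{\pm1\}^d$ and policies by $\vartheta\in\{\pm1\}^d$, and
$$\mathsf{SubOpt}(\pi_\vartheta)=\frac{\mathsf g}{d}\,\#\{i:\vartheta_i\ne\omega_i\}$$
for some $\mathsf g>0$. The kernel $P^b$ does not depend on $\omega$, and the data start from its stationary law $\mu$. Values and density ratios depend only on $(\vartheta_i\omega_i)_i$, so classes of size $2^d$ contain all of them.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If changing one coordinate of $\omega$ changes the law of the data by at most $1/2$ in total variation, then every learner has worst-case expected suboptimality at least $\mathsf g/4$.

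The three actions are called $+$, $-$ and $\circ$. The instrument equals each of $+$ and $-$ with probability $1/C_\Theta$. The confounder also takes values among the actions. We set $A=Z$ with probability $1/C_\Delta$ and $A=U$ otherwise, so that $\Delta^*\equiv1/C_\Delta$.

**Family 1: the leading term.** The states are $0,1,\dots,d$, and $\nu$ is uniform on $\{1,\dots,d\}$. The confounder equals $+,-,\circ$ with probabilities $\frac14,\frac14,\frac12$.

- Action $\circ$ pays $0$. It moves to each $i\ge1$ with probability $2/(C_*d)$, and to $0$ otherwise.
- At state $0$, the actions $\pm$ pay $0$ and stay.
- At $i\ge1$, action $a\in\{\pm\}$ pays $1$. It moves to $0$ with probability $(1-\epsilon a\omega_i\mathbf 1\{U\ne a\})/(2H)$, and stays otherwise. Here $\epsilon\le1/2$.

The policy $\pi_\vartheta$ plays $\vartheta_i$ at $i$ and $+$ at $0$. By symmetry, $P^b$ is free of $\omega$. Action $\circ$ has probability at least $1/2$, so the chain is within $2^{-t}$ of $\mu$ after $t$ steps. For the same reason $1/(C_*d)\le\mu(i)\le2/(C_*d)$, and all ratios are at most $C_*$.

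The value at $i$ is $[1-\gamma+\gamma(1-\frac34\epsilon\vartheta_i\omega_i)/(2H)]^{-1}$, which gives $\mathsf g\ge\epsilon/6$.

The law of an observed transition depends on $\omega_i$ only if $S=i$ and $Z=A\in\{\pm\}$, because $A\ne Z$ forces $A=U$. This event has probability at most $4/(C_*dC_\Theta)$. Given the event, $U\ne A$ has probability at most $3/C_\Delta$. The Bernoulli divergence satisfies $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$. By the chain rule, the divergence between adjacent problems is at most
$$n\cdot\frac4{C_*dC_\Theta}\cdot\frac{72\epsilon^2}{HC_\Delta^2}=\frac{576\,n\epsilon^2}{\Lambda C_*Hd}.$$
By Pinsker's inequality, we may take $\epsilon=c\min\{1,\sqrt{\Lambda C_*Hd/n}\}$. This proves the first term.

If $\tau<56B$, then $\tau+H\sqrt{B\tau}\le64HB\le32H\Lambda$, and the theorem already follows. The next two families treat larger $\tau$. In both, $U\equiv\circ$, so each of $\pm$ is played with probability $1/B$.

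**Family 2: the term $H\sqrt{B\tau}$.** Suppose that $56B\le\tau\le H^2B$, so that $\tau\le H\sqrt{B\tau}$. Put
$$\ell=\Big\lfloor\sqrt{\tau/(56B)}\Big\rfloor\in[1,H],\qquad m=\min\Big\{\frac{B\ell}{8n},\ \frac1{C_*Hd}\Big\}.$$
There are $d$ paths, each with positions $-\ell,\dots,\ell$. Their right endpoints are merged into one good state, and their left endpoints into one bad state. The reward is the sign of the position. Let $m_0=(1-d(2\ell-1)m)/2$. Since $d\ell m\le1/4$, we have $m_0\ge1/4$.

- Action $\circ$ stays put.
- At an interior position $j\ne0$, action $a\in\{\pm\}$ moves to $j+a$. At the centre of path $i$, it moves to $a\omega_i$.
- At an endpoint, action $+$ moves to the other endpoint. Action $-$ moves to the adjacent position of each path with probability $m/m_0$, and stays otherwise.

The behavior chain is lazy, reversible and free of $\omega$. Its stationary mass is $m$ at each interior state and $m_0$ at each endpoint.

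*Mixing.* From the interior, the mean time to reach an endpoint is at most $B\ell^2/2$. The bad state is left within mean time $B$, and the next state is the good one with probability at least $1/2$. Hence the mean time to reach the good state is at most $3B\ell^2$ from anywhere.

A lazy reversible chain has $(P^b)^t(s,s)\ge\mu(s)$ for all $t$. So after $\lceil6B\ell^2\rceil\le\tau/8$ steps, the chain is at the good state with probability at least $1/8$ from every start. Doeblin's argument gives the bound $2e^{-t/\tau}$.

*Values and coverage.* The law $\nu$ puts mass $C_*Hm$ on each centre and the rest on the good state. The policy $\pi_\vartheta$ plays $\vartheta_i$ at centre $i$, then walks straight outward, and plays $\circ$ at the endpoints. It visits each interior state at most once, so $d^\pi\le C_*m$ there. At the endpoints the ratio is at most $4$. The value at centre $i$ is $\gamma H\vartheta_i\omega_i$. Therefore
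$$\mathsf g=2\gamma C_*Hdm\ge c\min\big\{1,\ C_*dH\sqrt{B\tau}/n\big\}.$$

*Information.* The data depend on $\omega_i$ only if centre $i$ is visited. The expected number of trajectories that start inside path $i$ is at most $2N\ell m$. The expected number of entries into the path is at most $2nm/B$. By the gambler's ruin formula, each entry reaches the centre with probability $1/\ell$. Since $T\ge B\ell^2$, the centre is visited with probability at most
$$2N\ell m+\frac{2nm}{B\ell}\le\frac{4nm}{B\ell}\le\frac12 .$$

**Family 3: the term $\tau$.** Suppose that $\tau>H^2B$, so that $\tau\ge H\sqrt{B\tau}$ and $\tau\ge H$. The states are $0,\dots,d$. Put $m=\min\{\tau/(4n),1/(C_*d)\}$. For $i\ge1$, let $\mu(i)=m$ and $\nu(i)=C_*m/2$, with the remaining masses at $0$.

Whatever the action, the state is redrawn from $\mu$ with probability $1/\tau$ and is otherwise unchanged. The mixing bound follows. Action $a\in\{\pm\}$ pays $a\omega_i$ at $i\ge1$, and all other rewards vanish. The policy $\pi_\vartheta$ plays $\vartheta_i$ at $i$.

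Here $d^\pi=\alpha\nu+(1-\alpha)\mu$ with $\alpha=(1+\gamma H/\tau)^{-1}\ge1/2$. Thus $w^\pi\le C_*$ and
$$\mathsf g\ge C_*dm/2\ge c\min\{1,\ C_*d\tau/n\}.$$
State $i$ is visited with probability at most $m(N+n/\tau)\le1/2$.

In each range of $\tau$, taking the larger of the bounds obtained proves the theorem. ∎

### C.2 Proof of Theorem 5.9

The state is $s\in\{\pm1\}$. Whatever the action, it is redrawn uniformly with probability $1/\tau$ and is otherwise unchanged. Both $\mu$ and $\nu$ are uniform, so $w^\pi\equiv1$, and we take $\mathcal W=\{\pm1\}$. There are two actions, $A=Z$ is uniform, and $\Pi$ consists of the two constant policies. The safe action pays $0$. The risky action pays $+1$ with probability $p(s)$ and $-1$ otherwise.

Let $\epsilon=\frac1{80}\sqrt{\tau/n}$. In problem $\mathcal M_0$, set $p(s)=\frac12-\epsilon+\frac s{10}$. The safe policy is then optimal by $2\epsilon$. Write $\bar p=n^{-1}\sum_kp(S_k)$, and let $\mathcal Q$ be the set of its possible values that are at least $\frac12+\epsilon$. For $q\in\mathcal Q$, problem $\mathcal M_q$ has $p\equiv q$, and the risky policy is optimal by at least $2\epsilon$. The class of constants
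$$\mathcal V=\{0\}\cup\{\pm H(2q-1):q\in\mathcal Q\}$$
contains $V^{\pi^*}$ in every problem.

Draw a risky reward at every step, whether or not that action is played, and let $Y$ count the positive ones. Since $\phi$ is constant, the input of an order-blind learner is a randomized function of $Y$. The randomization is the same in all problems.

Ehm (1991, Theorem 1) shows that a sum of $n$ independent Bernoulli variables with means $p_k$ and average mean $\bar p$ is within
$$\frac{\sum_k(p_k-\bar p)^2}{(n+1)\,\bar p(1-\bar p)}$$
of $\mathrm{Bin}(n,\bar p)$ in total variation. Condition on the states in $\mathcal M_0$, and suppose that $\bar p\in\mathcal Q\subset[0.5,0.6]$. The law of $Y$ is then within $1/20$ of its law under $\mathcal M_{\bar p}$.

If the learner plays safe with probability at least $1/2$ in some $\mathcal M_q$, its expected suboptimality there is at least $\epsilon$. Otherwise it plays risky in $\mathcal M_0$ with probability at least $0.45\,\mathbb P(\bar p\in\mathcal Q)$. It remains to bound this probability from below.

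The trajectory starts and the redraws cut the data into runs with lengths $L_j$ and independent uniform signs. The expected number of runs is at most $2n/\tau$. With probability at least $1/2$ there are at most $4n/\tau$ runs, and then $\sum_jL_j^2\ge n\tau/4$. By the Paley–Zygmund inequality, a sum of independent weighted signs is at least half its standard deviation with probability at least $3/32$. Hence
$$\mathbb P(\bar p\in\mathcal Q)=\mathbb P\Big(\frac1n\sum_kS_k\ge\frac14\sqrt{\tau/n}\Big)\ge\frac3{64}.$$
In either case, the worst-case expected suboptimality is at least $c\epsilon$. ∎
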